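\documentclass[aps,prl,reprint,amsmath,amssymb]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsthm}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ns}{N^{*}}
\newcommand{\F}{\mathbb F_2}
\newcommand{\E}{\mathbb E}
\newcommand{\PrQ}{{\Pr}_Q}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle_2}
\newcommand{\prlheading}[1]{\par\indent\textit{#1}---\ignorespaces}
\newtheoremstyle{prlstatement}{3pt}{3pt}{\normalfont}{\parindent}
  {\normalfont\itshape}{---}{0pt}{}
\theoremstyle{prlstatement}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Limits of Adaptive Pauli Prediction without Fingerprinting Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

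\begin{abstract}
Logarithmically many copies of a quantum state suffice to predict a list
of Pauli expectation values that is fixed in advance. When each
observable may depend on the earlier predictions, Wang, Liu, Wang, and
Yin showed that $M$ predictions on $n$ qubits need
$\Omega(\sqrt{\min\{n,M\}})$ copies, even for diagonal states and
commuting observables. Their proof is a reduction to the interactive
fingerprinting codes of Steinke and Ullman. We give a short elementary
proof that uses no code and no outside theorem. The analyst tracks the
posterior probability that each basis state is among the copies. A
hybrid argument shows that in every round some query either is often
answered inaccurately or moves these probabilities, and their expected
total squared movement is at most the number of copies. This gives
$N^*(n,M)\ge\sqrt{\min\{n,M\}}/50$ for all sizes, even if each
prediction need only be accurate with probability $2/3$ on its own. The
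same inequality recovers the known dependence on the accuracy without
diluting the hard state.
\end{abstract}
\maketitle

\prlheading{Introduction}
A small supply of identically prepared systems can answer many questions
about their common state \cite{Aaronson18,HKP20}. In particular,
$O(\log(M+1))$ copies determine $M$ preselected Pauli expectation values
to constant accuracy \cite{HKP21}. An analyst who chooses each question
after seeing the earlier answers can, however, learn about the particular
sample behind them and exploit it. This is the overfitting problem of
adaptive data analysis \cite{Dwork15,Hardt14,SU15}.

For $M$ adaptive Pauli queries on $n$ qubits, Huang, Lewis, Huang, and
Preskill placed the number of copies between
$\Omega(\min\{\sqrt M,n^{1/3}\})$ and $O(\min\{\sqrt M,n\})$
\cite{HLHP26}. Chen, O'Donnell, Pelecanos, and Wright added the upper
bound $O(\sqrt n\log(M+n))$ \cite{COPW26}. Wang, Liu, Wang, and Yin
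(WLWY) then raised the lower bound to $\Omega(\sqrt{\min\{n,M\}})$, which
is tight for $M\le n$ \cite{WLWY26}. They encode masked queries as single
parities, convert the predictor into a coalition attacking an interactive
fingerprinting code, and invoke the Steinke--Ullman theorem \cite{SU15}.
Most of the difficulty lies in that theorem. Following Tardos
\cite{Tardos08}, the code draws randomly biased columns and accuses users
whose correlation scores cross a threshold. Its analysis combines biased
Fourier expansions with tailored tail bounds. Later lower bounds for
randomized adaptive data analysis also rest on scores and their
concentration \cite{NSSSU18,LT25}.

We prove the WLWY bound directly. We keep their parity encoding, which
takes one line to verify, and replace both the code and the reduction to
it by a single lemma: in each round, some query either causes an error or
teaches the analyst a definite amount about the sample. There are no
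scores, accusations, or concentration inequalities. The tools are Bayes'
rule, the pigeonhole principle, and the Cauchy--Schwarz inequality.

The closest earlier argument is that of Cohen \emph{et al.}\ for
deterministic mechanisms \cite{Cohen26}. Their analyst also uses the
mechanism's description, sets aside points that are likely to be in the
sample, and finds by a hybrid argument a query that is either answered
wrongly or informative. It eliminates candidate samples, and defeats a
mechanism with $N$ samples and $b$ random bits in $O(N\log N+b)$ rounds.
This gives no bound when randomness is unlimited, as it is here. Our
contribution is to average the hybrid step over all subsets of a given
size and to measure progress by the squared movement of posterior
probabilities. Together these give $O(N^2)$ rounds against any mechanism.
Both tools have a history. Boneh and Shaw traced users by hybrids
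\cite{BS98}, and bounds on the movement of posteriors are a basic tool
for repeated games with incomplete information \cite{AM95,MZ77}.

\prlheading{Prediction task}
We use the model of Ref.~\cite{WLWY26}. A mechanism starts with $N$
copies of an unknown $n$-qubit state $\rho$ and may process them in any
way, including joint measurements and quantum storage. For
$j=1,\ldots,M$, an analyst sends $P_j\in\{I,X,Y,Z\}^{\otimes n}$ and the
mechanism replies with $a_j\in[-1,1]$. The choice of $P_j$ may depend on
$\rho$, on the mechanism's description, and on all earlier answers.
Round $j$ is in error at tolerance $\varepsilon$ on the event
\begin{equation}
 \Err_j=\{|a_j-\Tr(P_j\rho)|>\varepsilon\}.
 \label{eq:error}
\end{equation}
The mechanism is valid if $\Pr[\bigcup_j\Err_j]\le1/3$ for every state
and every analyst. Let $\Ns(n,M,\varepsilon)$ be the least $N$ for which
a valid mechanism exists, and put $\Ns(n,M)=\Ns(n,M,10^{-3})$. Throughout,
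$w=\min\{n,M\}$ and $\log$ is the binary logarithm.

\begin{theorem}\label{thm:fixed}
For all integers $n\ge2$ and $M\ge1$,
\begin{equation}
 \Ns(n,M)\ge\tfrac1{50}\sqrt{\min\{n,M\}}.
 \label{eq:main}
\end{equation}
This remains true if validity is required only for states diagonal in the
computational basis and queries in $\{I,Z\}^{\otimes n}$, and is weakened
to $\Pr[\Err_j]\le1/3$ for each $j$ separately.
\end{theorem}

This is Theorem~1 of WLWY, with an explicit constant and a weaker demand
on the mechanism. We will show that a mechanism with $N\ge1$ copies that
meets the weaker demand satisfies
\begin{equation}
 w\le10N+2400\,t^2
 \label{eq:master}
\end{equation}
for every integer $t$ with $5N\varepsilon<t\le2N$. Only $t=N$ is needed
for Theorem~\ref{thm:fixed}.

\prlheading{A Pauli representation of subset queries}
Fix such a mechanism and such a $t$. Put $d=10N$ and $L=w-d$. We may
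assume $L\ge1$, since otherwise Eq.~\eqref{eq:master} is trivial. Call
the elements of $[d]=\{1,\ldots,d\}$ users. The following encoding is
WLWY's parity form of the one-time pads used in
Refs.~\cite{Hardt14,SU15}. For a uniformly random $K\in\F^{d\times L}$,
let
\begin{equation}
 x_i=(e_i,K_{i,*})\in\F^{d+L},\qquad
 \rho_K=\frac1d\sum_{i=1}^d\ket{x_i}\bra{x_i},
 \label{eq:state}
\end{equation}
where $e_i$ denotes a unit vector. To \emph{ask} a set $Q\subseteq[d]$ in
round $j\le L$ means to send
\begin{equation}
 P_j=Z^v=\bigotimes\nolimits_r Z^{v_r},\qquad
 v=(\mathbf 1_Q\oplus K_{*,j},\,e_j).
 \label{eq:query}
\end{equation}
Spare qubits are set to $\ket0$ and receive the identity, and rounds
after $L$ use identity queries. The binary inner product $\ip{v}{x_i}$
equals $\mathbf 1_Q(i)\oplus K_{ij}\oplus K_{ij}=\mathbf 1_Q(i)$, so
\begin{equation}
 \Tr(P_j\rho_K)=1-\frac{2|Q|}{d}=1-\frac{|Q|}{5N}.
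 \label{eq:mean}
\end{equation}

The input $\rho_K^{\otimes N}$ is the uniform mixture of the states
$\ket{x_{J_1}}\cdots\ket{x_{J_N}}$ over $J\in[d]^N$. We may therefore
prepare it by drawing $J$ uniformly, independently of $K$. Call
$S=\{J_1,\ldots,J_N\}$ the sample. Probabilities below are over $K$, $J$,
and the mechanism's outcomes.

Our analyst retains only the bits $b_j=\mathbf 1\{a_j<0\}$. The set it
asks in round $j$ is a function of the history
$h=(b_1,\ldots,b_{j-1})$, and the same function is used for every $K$.
Suppose this function has been defined for the rounds before $j$, and fix
a history $h$ of positive probability. Write $\PrQ$ and $\E_Q$ for
probability and expectation conditional on $h$ when $Q$ is asked next.
Define
\begin{equation}
 \begin{aligned}
 p_i&=\Pr[i\in S\mid h],& p_i'&=\PrQ[i\in S\mid b_j],\\
 f(Q)&=\E_Q[b_j],& f_i(Q)&=\E_Q[b_j\mid i\notin S],
 \end{aligned}
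 \label{eq:definitions}
\end{equation}
where $f_i$ is defined when $p_i<1$. Thus $p,p'\in[0,1]^d$ are the
posteriors before and after round $j$. Since $|S|\le N$, their entries
sum to at most $N$.

The key hides the membership of unsampled users in $Q$. For $i\notin Q$,
\begin{equation}
 f_i(Q\cup\{i\})=f_i(Q).
 \label{eq:pad}
\end{equation}
To see this, fix $J$ with $i\notin S$, add $i$ to $Q$, and flip $K_{ij}$.
The input does not change, because it does not contain row $i$ of $K$.
The earlier queries along $h$ do not change, because they do not use
column $j$. The query $P_j$ does not change, because the two flips cancel
in Eq.~\eqref{eq:query}. The mechanism therefore produces $(h,b_j)$ with
the same probability in both cases, for either value of $b_j$. Flipping
$K_{ij}$ permutes the keys, so averaging over $K$ and over these $J$
gives Eq.~\eqref{eq:pad}.

\prlheading{Derivation of the lower bound}
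The following lemma tells the analyst what to ask. The norm is Euclidean.

\begin{lemma}\label{lem:round}
At every history of positive probability, some set $Q$ satisfies
\begin{equation}
 \PrQ[\Err_j]+\frac{160\,t^2}{N}\,\E_Q\|p'-p\|^2\ge\frac25.
 \label{eq:round}
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\PrQ[\Err_j]<2/5$ for all $Q$. It then suffices to show
that $V=\max_Q\E_Q\|p'-p\|^2$ is at least $N/(400t^2)$.

At most $2N$ users have $p_i>1/2$, so there is a set $A$ of $8N$ users
with $p_i\le1/2$. For $i\in A$, put $\delta_i(Q)=|f(Q)-f_i(Q)|$. Bayes'
rule gives
\begin{align*}
 &\E_Q|p_i'-p_i|\\
 &\quad=\sum_{b=0}^1\bigl|\PrQ[b_j=b,\,i\notin S]
        -(1-p_i)\PrQ[b_j=b]\bigr|\\
 &\quad=2(1-p_i)\,\delta_i(Q)\ \ge\ \delta_i(Q).
\end{align*}
Squaring, using $(\E|X|)^2\le\E X^2$, and summing over $i$, we obtain
\begin{equation}
 \sum_{i\in A}\delta_i(Q)^2\le V\qquad\text{for every }Q.
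 \label{eq:bayes}
\end{equation}

Let $F(k)$ be the average of $f$ over the $k$-element subsets of $A$. By
Eq.~\eqref{eq:mean}, a set of size $5N-t$ has mean
$t/(5N)>\varepsilon$, so $b_j=1$ is an error. Likewise, $b_j=0$ is an
error for a set of size $5N+t$. Hence $F(5N-t)<2/5$ and $F(5N+t)>3/5$.
One of the $2t$ steps in between therefore has
\begin{equation}
 F(k+1)-F(k)>\frac1{10t},\qquad 3N\le k<7N.
 \label{eq:step}
\end{equation}

Draw a uniform $k$-element set $Q\subset A$ and a uniform
$i\in A\setminus Q$, and let $Q^+=Q\cup\{i\}$. By symmetry, $Q^+$ is a
uniform $(k+1)$-element subset of $A$, and $i$ is a uniform element of
it. Equation~\eqref{eq:pad} and the triangle inequality give
\begin{equation}
 f(Q^+)-f(Q)\le\delta_i(Q)+\delta_i(Q^+).
 \label{eq:edge}
\end{equation}
Whether we condition on $Q$ or on $Q^+$, the user $i$ is uniform over at
least $N$ members of $A$. By Cauchy--Schwarz and Eq.~\eqref{eq:bayes},
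each term on the right thus has mean at most $\sqrt{V/N}$. The left side
has mean $F(k+1)-F(k)$. Hence $1/(10t)<2\sqrt{V/N}$, as required.
\end{proof}

Let the analyst ask a set given by Lemma~\ref{lem:round} at each history
of positive probability, and the empty set at any other. For each fixed
$K$, this is an allowed analyst for the fixed state $\rho_K$. Thus
$\Pr[\Err_j]\le1/3$ holds for each $K$, and so also on average over $K$.

Let $p^{(j)}$ be the posterior after $j$ rounds. Since $\E_Qp'=p$, we
have $\E_Q\|p'-p\|^2=\E_Q\|p'\|^2-\|p\|^2$. The movements therefore
telescope:
\begin{equation}
 \sum_{j=1}^L\E\|p^{(j)}-p^{(j-1)}\|^2\le\E\|p^{(L)}\|^2\le N,
 \label{eq:telescope}
\end{equation}
where the last step uses $\|p\|^2\le\sum_ip_i$. Averaging
Eq.~\eqref{eq:round} over histories and summing over rounds gives
\begin{equation}
 \frac L3+160\,t^2\ge\frac{2L}5.
 \label{eq:sum}
\end{equation}
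This says $L\le2400t^2$, which is Eq.~\eqref{eq:master}.

At $\varepsilon=10^{-3}$ we may take $t=N$, so
$w\le2410N^2<(50N)^2$. Finally, $N=0$ is impossible. Without copies, the
answer to $Z_1$ has the same distribution for $\ket{0^n}$ and
$\ket{1^n}$, and it cannot be within $\varepsilon$ of each of $+1$ and
$-1$ with probability $2/3$. This proves Theorem~\ref{thm:fixed}.

\prlheading{Accuracy and query budgets}
A smaller tolerance forces the sign of the answer to change over a
narrower range of set sizes. Equation~\eqref{eq:master} already records
this through $t$, and so it also yields the second theorem of WLWY. Put
$\ell=\min\{n,\log(M+1)\}$.

\begin{theorem}\label{thm:precision}
For all $n\ge2$, $M\ge1$, and $0<\varepsilon\le1/4$,
\begin{equation}
 \Ns(n,M,\varepsilon)\ge
 \max\left\{\frac{\sqrt w}{620\,\varepsilon},\
 \frac{\ell}{30\,\varepsilon^2}\right\}.
 \label{eq:precision}
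\end{equation}
Diagonal states and queries in $\{I,Z\}^{\otimes n}$ again suffice.
\end{theorem}

The second term is the standard bound for a fixed query list, and
Sec.~\ref{sm:testing} of the Supplemental Material proves it. For the
first term, take a valid mechanism with $N$ copies and set
$t=\lfloor5N\varepsilon\rfloor+1$. The second term gives $N\ge1$, so
$5N\varepsilon<2N$ and $t\le2N$. Since $\ell\ge1$, it also gives
$1\le30N\varepsilon^2\le7.5N\varepsilon$. Hence $t\le12.5N\varepsilon$
and $10N\le300(N\varepsilon)^2$. Equation~\eqref{eq:master} now yields
\begin{equation}
 w\le(300+2400\cdot12.5^2)(N\varepsilon)^2<(620N\varepsilon)^2,
\end{equation}
which proves Theorem~\ref{thm:precision}.

With the upper bound of Ref.~\cite{HLHP26}, Theorem~\ref{thm:fixed}
recovers $\Ns(n,M)=\Theta(\sqrt M)$ for $M\le n$. For diagonal states and
queries the task is classical, and the recent mechanism of Gribelyuk
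\emph{et al.}\ solves it with $\sqrt M/\varepsilon+1/\varepsilon^2$
samples up to logarithmic factors \cite{Gribelyuk26}.
Theorem~\ref{thm:precision} is thus nearly optimal for that class when
$M\le n$. The present argument does not narrow the logarithmic gap that
remains for $M=n^\alpha$ with $\alpha>1$.

The proof gives a direct account of the square root. At fixed accuracy,
$N$ copies allow a total squared posterior movement of $N$, and a
reliable answer to a well-chosen query uses up $\Omega(1/N)$ of it. The
copies therefore last for $O(N^2)$ rounds. Each round needs one more key
qubit, which is why the system size enters the bound in the same way as
the number of queries.

\prlheading{Data availability}
This work is purely mathematical and produced no data.

\begin{thebibliography}{99}

\bibitem{Aaronson18}
S.~Aaronson, Shadow tomography of quantum states, in
\emph{Proceedings of STOC 2018}, pp.~325--338.

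\bibitem{HKP20}
H.-Y.~Huang, R.~Kueng, and J.~Preskill, Predicting many properties of a
quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050
(2020).

\bibitem{HKP21}
H.-Y.~Huang, R.~Kueng, and J.~Preskill, Information-theoretic bounds on
quantum advantage in machine learning, Phys. Rev. Lett. \textbf{126},
190505 (2021).

\bibitem{Dwork15}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth,
Preserving statistical validity in adaptive data analysis, in
\emph{Proceedings of STOC 2015}, pp.~117--126.

\bibitem{Hardt14}
M.~Hardt and J.~Ullman, Preventing false discovery in interactive data
analysis is hard, in \emph{Proceedings of FOCS 2014}, pp.~454--463.

\bibitem{SU15}
T.~Steinke and J.~Ullman, Interactive fingerprinting codes and the
hardness of preventing false discovery, Proc. Mach. Learn. Res.
\textbf{40}, 1588 (2015); full version arXiv:1410.1228.

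\bibitem{HLHP26}
J.~Huang, L.~Lewis, H.-Y.~Huang, and J.~Preskill, Predicting adaptively
chosen observables in quantum systems, PRX Quantum \textbf{7}, 010347
(2026).

\bibitem{COPW26}
S.~Chen, R.~O'Donnell, A.~Pelecanos, and J.~Wright, Online shadow
tomography matching the classical bounds, arXiv:2607.29686 (2026).

\bibitem{WLWY26}
L.~Wang, B.~Liu, Z.~Wang, and Z.~Yin, Finite-size limits of adaptive
Pauli prediction, arXiv:2610.13652 (2026).

\bibitem{Tardos08}
G.~Tardos, Optimal probabilistic fingerprint codes, J. ACM \textbf{55},
10 (2008).

\bibitem{NSSSU18}
K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman, The limits
of post-selection generalization, in \emph{Advances in Neural Information
Processing Systems}, Vol.~31 (2018); full version arXiv:1806.06100.

\bibitem{LT25}
X.~Lyu and K.~Talwar, Fingerprinting codes meet geometry: Improved lower
bounds for private query release and adaptive data analysis, in
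\emph{Proceedings of STOC 2025}; arXiv:2412.14396.

\bibitem{Cohen26}
E.~Cohen, H.~Kaplan, Y.~Mansour, S.~Sapir, U.~Stemmer, and E.~Tsfadia,
Is randomness necessary for adaptive data analysis?, arXiv:2607.07085
(2026).

\bibitem{BS98}
D.~Boneh and J.~Shaw, Collusion-secure fingerprinting for digital data,
IEEE Trans. Inf. Theory \textbf{44}, 1897 (1998).

\bibitem{AM95}
R.~J.~Aumann and M.~Maschler, \emph{Repeated Games with Incomplete
Information} (MIT Press, 1995).

\bibitem{MZ77}
J.-F.~Mertens and S.~Zamir, The maximal variation of a bounded
martingale, Israel J. Math. \textbf{27}, 252 (1977).

\bibitem{Gribelyuk26}
E.~Gribelyuk, H.~Lin, X.~Lyu, M.~Majid, D.~P.~Woodruff, H.~Yu, and
S.~Zhou, Adaptive data analysis and adversarial robustness on
insertion-deletion streams, arXiv:2611.08699 (2026), Theorem~1.2.

\bibitem{IS03}
Yu.~I.~Ingster and I.~A.~Suslina, \emph{Nonparametric Goodness-of-Fit
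Testing under Gaussian Models} (Springer, 2003).

\bibitem{AT09}
E.~Amiri and G.~Tardos, High rate fingerprinting codes and the
fingerprinting capacity, in \emph{Proceedings of SODA 2009}.

\bibitem{HM12}
Y.-W.~Huang and P.~Moulin, On the saddle-point solution and the
large-coalition asymptotics of fingerprinting games, IEEE Trans. Inf.
Forensics Secur. \textbf{7}, 160 (2012).

\end{thebibliography}

\clearpage
\onecolumngrid
\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{secnumdepth}{2}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\providecommand{\theHequation}{}
\renewcommand{\theHequation}{supp.\arabic{equation}}
\begin{center}
{\large\bfseries Supplemental Material}\par\medskip
{\bfseries Limits of Adaptive Pauli Prediction without Fingerprinting Codes}
\end{center}

The proof of Theorem~\ref{thm:fixed} is complete in the Letter and uses
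nothing from this supplement. Section~\ref{sm:testing} proves the
nonadaptive term of Theorem~\ref{thm:precision}, and
Sec.~\ref{sm:comparison} compares the argument with earlier ones.

\section{Precision-dependent testing}\label{sm:testing}
We show that a valid mechanism needs $N\ge\ell/(30\varepsilon^2)$ copies
when $0<\varepsilon\le1/4$. The states are those of Ref.~\cite{WLWY26},
up to a constant. We use the standard second-moment method for testing
against a mixture \cite{IS03} in place of Fano's inequality, so short
query lists need no separate treatment.

Let $R=2^\ell=\min\{2^n,M+1\}\ge2$. Choose distinct nonzero vectors
$v_1,\ldots,v_{R-1}\in\F^n$, and define the diagonal states
\begin{equation}
 \omega_0=I/2^n,\qquad
 \omega_i=(I+3\varepsilon Z^{v_i})/2^n\quad(1\le i<R).
\end{equation}
Submit $Z^{v_1},\ldots,Z^{v_{R-1}}$, whatever the state, and consider the
event that one of these answers exceeds $\varepsilon$. All the means
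vanish on $\omega_0$, so there the event has probability at most $1/3$.
On $\omega_i$ the $i$th mean is $3\varepsilon$, so there it has
probability at least $2/3$.

Let $g(X)\in[0,1]$ be the probability of the event when the input is the
basis state $\ket{X_1}\cdots\ket{X_N}$, and let $\E_0$ denote the average
over uniform $X$. Relative to the uniform distribution, the labels of
$\omega_i^{\otimes N}$ have density
\begin{equation}
 \Lambda_i(X)=\prod_{k=1}^N\bigl(1+3\varepsilon(-1)^{\ip{v_i}{X_k}}\bigr).
\end{equation}
Orthogonality of parities gives $\E_0\Lambda_i=1$,
$\E_0\Lambda_i^2=(1+9\varepsilon^2)^N$, and
$\E_0\Lambda_i\Lambda_{i'}=1$ for $i\ne i'$. Let $\Lambda$ be the average
of the $\Lambda_i$. By Cauchy--Schwarz,
\begin{equation}
 \frac13\le\E_0[(\Lambda-1)g]
 =\E_0\bigl[(\Lambda-1)(g-\tfrac12)\bigr]
 \le\frac12\sqrt{\E_0(\Lambda-1)^2}
 =\frac12\sqrt{\frac{(1+9\varepsilon^2)^N-1}{R-1}}.
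\end{equation}
Rearranging and applying Bernoulli's inequality,
\begin{equation}
 e^{9N\varepsilon^2}\ge(1+9\varepsilon^2)^N
 \ge1+\tfrac49(R-1)\ge R^{4/9}.
\end{equation}
Thus $N\ge(4\ln2/81)\,\ell/\varepsilon^2\ge\ell/(30\varepsilon^2)$.

\section{Comparison with fingerprinting proofs}\label{sm:comparison}
The proof in Ref.~\cite{WLWY26}, together with the code it imports from
Sec.~2 of the full version of Ref.~\cite{SU15}, has four main parts
besides the encoding. Each is replaced here by a short step.
\begin{enumerate}
\item Soundness of the code is a tail bound showing that few unsampled
users are ever accused. Here the users left out of a round can be taken
to be $2N$ with the largest posteriors, because $\sum_ip_i\le N$ at every
history. No exceptional event occurs.

\item Completeness begins by showing that the answers correlate with the
sampled entries of a randomly biased column. This uses biased Fourier
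analysis in Ref.~\cite{SU15} and the fingerprinting lemma in
Ref.~\cite{NSSSU18}. Equations~\eqref{eq:step} and \eqref{eq:edge} are a
discrete counterpart that needs only the pigeonhole principle and the
triangle inequality. They also reflect a fact familiar from the study of
fingerprinting capacity, that a column can carry information of order
$1/N^2$ about each of $N$ colluders \cite{AT09,HM12}.

\item Completeness then requires concentration of the total score and
control of each score after its user is accused. Posteriors are bounded
automatically, and Eq.~\eqref{eq:telescope} replaces both estimates.

\item The reduction builds a classical coalition and proves by induction
that its entire record has the right joint law. Here the mechanism is
never simulated, and the only secrecy property used is the one-bit
symmetry in Eq.~\eqref{eq:pad}.
\end{enumerate}
The separate treatment of small $w$ also disappears, as do the diluted
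state and the coupling used for the dependence on $\varepsilon$.

The code does supply two things that our proof does not. Its analyst is
efficient and independent of the mechanism, and it makes the probability
of simultaneous accuracy exponentially small in $N$. Our analyst computes
posteriors from the mechanism's description, as the model allows, and may
take exponential time. Neither property is part of the statement of
either theorem of Ref.~\cite{WLWY26}.

\end{document}
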